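# Nice guys don't need a hierarchy: finishing first in a single contest with sabotage

Claude

*Autonomous unpublished manuscript*

**Abstract**

Can an ethical individual be the favorite in a single contest against an otherwise identical rival who is willing to sabotage her? I consider a two-player Tullock contest in which sabotage has a convex cost and is deducted from the victim's effort. In the pure-strategy equilibrium each player wins half the time, but that equilibrium requires a large prize. I show that if the saboteur is the first to abandon it as the prize falls, then at prizes just below that point the ethical player wins more than half the time in every equilibrium. In the lottery contest with sabotage cost $s^2/2$, this holds for every prize in $[16/3,16)$. For another cost function, the unique equilibrium gives her a 55% chance of winning and a higher payoff than her rival.

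## 1. Introduction

A worker who is prepared to undermine a colleague can do everything the colleague can do, and one thing more. It is natural to expect that he will be promoted at least as often. Klunover (2020) shows that this expectation can fail in a two-stage elimination tournament between hawks, who are willing to sabotage, and doves, who are not. A dove saves the cost of sabotage in the final, and therefore tries harder to reach it. The advantage comes entirely from the hierarchy, since in the interior equilibrium of the final each type wins with probability one half. But is the hierarchy necessary? Can a dove be the favorite in a single match, when she values the prize exactly as much as the hawk does?

I consider the match between a hawk and a dove in Klunover's model, with a Tullock contest success function (CSF), and allow for mixed strategies. As the prize falls, the interior equilibrium eventually breaks down. Either the dove prefers to quit, or the hawk prefers a different level of sabotage, such as one that wipes out her effort. Both events would seem to be bad news for the dove.

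It is shown that only the first is. If the hawk's incentive is the first to fail, then at slightly lower prizes the dove wins more often, in every equilibrium, than she would if sabotage were impossible. If the dove's incentive is the first to fail, the opposite is true. This holds for every Tullock exponent $r\le1$, every ratio of valuations, and every smooth convex cost whose marginal cost rises from zero without bound. For the lottery contest with a common prize and a concave or convex marginal cost, I also give an explicit range of prizes in which the dove is the favorite. When the marginal cost is concave, this range is never empty and spans at least a factor of two.

The intuition is as follows. A hawk who occasionally sabotages heavily induces the dove to work harder as a precaution. On the other occasions she is then ahead, and he is discouraged. The precaution depends on the *marginal* cost of heavy sabotage, while the temptation to use it depends on its *average* cost. Convexity places the former above the latter, and at the threshold this is exactly what is needed for discouragement to dominate.

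The closest earlier result is that of Wärneryd (2003), who finds that the uninformed player is the more likely winner of a common-value contest (see also Einy et al., 2014). The dove is in a similar position, since she does not know how much of her effort will survive, and I use Jensen's inequality in the same spirit. Here, however, there is no private information about the primitives, and the possibility of a wipeout destroys the concavity on which that argument rests. I also use the known equivalence between two-player contests and zero-sum games.[^1] To my knowledge, the dove's advantage in a single match has not been noted in the literature on sabotage.[^2]

Section 2 sets out the model and Section 3 states the results. Section 4 establishes existence, Section 5 gives three examples, and Section 6 concludes.

[^1]: See Moulin and Vial (1978) for strategically zero-sum games, and Sandomirskiy and Wincelberg (2026) for the fact that a strict equilibrium of such a contest is unique.

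[^2]: The terminology of hawks and doves is due to Lazear (1989). See also Konrad (2000) and the survey by Chowdhury and Gürtler (2015). Seel (2014) studies an exogenous, privately known head start in an all-pay auction.

## 2. The model

A hawk (he) and a dove (she) compete once. She values the prize at $B=v>0$ and he values it at $A=\rho v$, where $\rho>0$. The main case is $\rho=1$. Other values of $\rho$ cover a match in the first stage of a tournament, given the continuation values.

Simultaneously, the hawk chooses effort $x\ge0$ and sabotage $s\ge0$, and the dove chooses effort $y\ge0$. Her effective effort is $b=(y-s)^+$, and she is *wiped out* if $b=0$. The hawk wins with probability

$$p(x,b)=\frac{x^r}{x^r+b^r},\qquad p(0,0)=\tfrac12, \tag{1}$$

where $0<r\le1$. The case $r=1$ is the lottery contest. The payoffs are $Ap-x-c(s)$ and $B(1-p)-y$.

The cost $c$ is $C^1$ on $[0,\infty)$ and $C^2$ on $(0,\infty)$, with $c(0)=c'(0)=0$, $c''>0$ on $(0,\infty)$, and $c'$ unbounded. An equilibrium is a Nash equilibrium in mixed strategies. Its payoffs are denoted by $u_H$ and $u_D$, and the dove's probability of winning by $P_D$. Note that $u_H,u_D\ge0$, so equilibrium actions are bounded.

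Let

$$g(z)=\frac{z^r}{1+z^r},\qquad w(p)=(1-r)p+rp^2,\qquad p^*=g(\rho).$$

The function $g$ is increasing and strictly concave, and $w$ is increasing and convex on $[0,1]$. Without sabotage, the hawk wins with probability $p^*$ and the efforts are (Nti, 1999)

$$x^*=rAp^*(1-p^*),\qquad b^*=rBp^*(1-p^*). \tag{2}$$

With sabotage, the first-order conditions give the *interior profile* $(x^*,s^*;y^*)$ studied by Klunover (2020), in which

$$c'(s^*)=\rho,\qquad y^*=b^*+s^*. \tag{3}$$

The dove exactly replaces what the hawk destroys, so $P_D=1-p^*$. This is the benchmark throughout, and it equals one half when $\rho=1$.

## 3. Main Results

I first determine where the interior profile is an equilibrium, holding $\rho$, $r$ and $c$ fixed and varying $v$. Define

$$v_D=\frac{s^*}{w(1-p^*)},\qquad \theta^\circ=\rho+\frac{\rho}{rp^*},\qquad s^\circ=c'^{-1}(\theta^\circ).$$

When $r=\rho=1$, these give $v_D=4s^*$ and $\theta^\circ=3$.

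By choosing $s=y^*$ and an arbitrarily small $x>0$, the hawk wins for sure. Relative to the interior profile he gains $A(1-p^*)+x^*=\theta^\circ b^*$, before the cost of the extra sabotage. The deviation is therefore profitable exactly when

$$\frac{c(y^*)-c(s^*)}{y^*-s^*}<\theta^\circ. \tag{4}$$

**Lemma 1** *The effort $y^*$ is a best response to $(x^*,s^*)$ if and only if $v\ge v_D$. There is a $v_H\in(0,\infty)$ such that $(x^*,s^*)$ is a best response to $y^*$ if and only if $v\ge v_H$. In particular, (4) implies $v<v_H$. If $v>\max\{v_D,v_H\}$, the interior profile is the unique equilibrium. If $v<\max\{v_D,v_H\}$, there is no equilibrium in pure strategies.*

The proofs are collected in the appendix. For this match, Lemma 1 sharpens Klunover's existence result, which concerns sufficiently large prizes and interior pure strategies.[^3]

[^3]: Some growth condition on $c$ is needed. If $c'$ stayed below $\theta^\circ$, then (4) would hold at every prize.

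Below the threshold I do not solve for the equilibrium. Instead, I use two properties that every equilibrium has.

**Lemma 2** *In every equilibrium, $E[c'(s)]\le\rho$.*

The reason is that one more unit of the dove's effort has the same effect on the outcome as one less unit of sabotage.

**Lemma 3** *Fix an equilibrium, and let $(x,s)$ be a best response of the hawk. Let $\theta=c'(s)$, let $\pi$ be his probability of winning with this action, and let $F(s)=\Pr(y\le s)$. Then $\pi<1$ and*

$$\pi\le g(\theta)+F(s), \tag{5}$$

$$Aw(\pi)\le u_H+c(s)\le A\,[w(g(\theta))+F(s)], \tag{6}$$

$$x\le rA\max_{0\le q\le g(\theta)}q(1-q). \tag{7}$$

Taking expectations in (5), and applying Jensen's inequality and Lemma 2, yields the following.

**Proposition 1** *In every equilibrium, $P_D\ge1-p^*-\Pr(b=0)$. The inequality is strict if the hawk randomizes his sabotage.*

Thus, sabotage can improve the hawk's chances only by wiping the dove out. But the temptation to wipe her out is typically what destroys the interior equilibrium, so Proposition 1 does not settle the question. The main result does so near the threshold.

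**Proposition 2**

*(i) If $v_H>v_D$, there is a $\delta>0$ such that for every $v\in(v_H-\delta,v_H)$, every equilibrium has $P_D>1-p^*$.*

*(ii) If $v_H<v_D$, there is a $\delta>0$ such that for every $v\in(v_D-\delta,v_D)$, the equilibrium is unique and has $P_D<1-p^*$.*

Note that $v_H>v_D$ whenever (4) holds at $v=v_D$. In the lottery contest with a common prize, this sufficient condition reads $c(2s^*)-c(s^*)<3s^*$.

To see why (i) holds, let $L$ be the tangent to $g$ at $\rho$:

$$L(\theta)=p^*+\frac{rp^*(1-p^*)}{\rho}(\theta-\rho). \tag{8}$$

By Lemma 2, $E[L(c'(s))]\le p^*$. An action therefore raises the hawk's chances, net of the discouragement it causes, only if it wins with probability greater than $L(c'(s))$. Now $L(\theta^\circ)=1$, so even a sure win fails this test when its marginal cost exceeds $\theta^\circ$. The same number $\theta^\circ$ appears in (4), where it bounds the average cost. At $v_H$, the average cost of a wipeout is at least $\theta^\circ$, and hence its marginal cost is strictly greater.

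The next result shows that the advantage need not be confined to a small neighborhood of the threshold.

**Proposition 3** *Let $r=\rho=1$, and let $c'$ be either concave or convex. Define*

$$v_0=\max\left\{\tfrac{16}{3}s^*,\ \tfrac43\,[c(s^\circ)-c(s^*)]\right\}.$$

*If $v\ge v_0$, then $P_D\ge1/2$ in every equilibrium. If $v_0\le v<v_H$, then $P_D>1/2$ in every equilibrium. When $c'$ is concave, the latter range contains $[4d,8d)$, where $d=s^\circ-s^*>0$.*

These results also apply to Klunover's four-player tournament. If the two doves are paired in the first stage, the final is always between a hawk and a dove, and its interior equilibrium gives neither type an advantage. At the prizes in Proposition 2(i) with $\rho=1$, or in the strict part of Proposition 3, a dove nevertheless wins that tournament with probability greater than half in any subgame perfect equilibrium.

## 4. Existence

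Payoffs are discontinuous on the set $\{x=0,\ y\le s\}$. This set matters, because a hawk who has wiped out his rival would like to exert the smallest positive effort. The results above are nevertheless not vacuous.

**Proposition 4** *An equilibrium exists for every $v>0$, $\rho>0$ and $r\in(0,1]$.*

The proof uses the following theorem of Simon and Zame (1990). Suppose that finitely many players have compact metric action spaces, and that payoff vectors are given by a bounded, upper hemicontinuous correspondence with nonempty, convex and compact values. Then some Borel selection from the correspondence defines a game with a mixed-strategy equilibrium. I show that ties have probability zero in such an equilibrium, and that the selection can be replaced by the rule in (1).

## 5. Examples

In all three examples, $r=\rho=1$. The first two illustrate Propositions 2 and 3. The third gives an exact solution.

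**Example 1** Let $c(s)=s^2/2$. Then $s^*=1$, $s^\circ=3$, $v_D=4$, $v_0=16/3$ and $v_H=16$ (see the appendix). The dove therefore wins with probability greater than half in every equilibrium when $16/3\le v<16$, and with probability one half when $v>16$.

Her chances are not monotone in the prize. Since $y\le v$, the hawk can obtain arbitrarily close to $v-c(v)$. Hence $P_D\le c(v)/v=v/2$, which tends to zero with $v$.

**Example 2** Let $c(s)=s^k/k$ with $k>1$, and let $k_0\approx3.54$ be the positive root of $2^k=3k+1$. Then $v_H>v_D$ if $k<k_0$, and $v_H<v_D$ if $k>k_0$ (see the appendix). Just below the threshold, the dove is therefore the favorite in the first case and the hawk in the second.

Rescaling the cost only changes the units, so the first case includes the cost $s^3/12$ of Klunover's Example 1. For that cost, Proposition 3 and (4) make the dove the favorite whenever $32/3\le v<4\sqrt{33}-12$.

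**Example 3** Let $v=1600$. Against $y=640$, the supremum of the hawk's payoff before sabotage costs is

$$M(s)=\left(40-\sqrt{(640-s)^+}\right)^2.$$

On $[0,600]$, define

$$c(s)=M(s)+\varepsilon(s-15)^2(s-496)^2+\alpha\left((15-s)^+\right)^3-\gamma,$$

where $\alpha$ and $\gamma$ are chosen so that $c'(0)=c(0)=0$. Since $M'(0)>0$ and $M''>0$ on $[0,600]$, a small $\varepsilon>0$ gives $\alpha>0$ and $c''>0$. Extend $c$ beyond 600, subject to the assumptions of Section 2, steeply enough that $c-M$ remains above $-\gamma$.

The hawk then has exactly two best responses to $y=640$. Let him mix them as follows.

| Probability | $s$ | $x$ | $b$ | Dove's chance | Dove's marginal benefit |
|---|---|---|---|---|---|
| $10/13$ | 15 | 375 | 625 | $5/8$ | $3/5$ |
| $3/13$ | 496 | 336 | 144 | $3/10$ | $7/3$ |

The dove's expected marginal benefit is $1$, and

$$P_D=\tfrac{10}{13}\cdot\tfrac58+\tfrac3{13}\cdot\tfrac3{10}=\tfrac{11}{20}.$$

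Her payoff is $880-640=240$, and it is strictly concave for $y\ge496$. Any $y\le496$ gives her at most $(\sqrt{16000/13}-\sqrt{375})^2-15<233$. Thus $y=640$ is her unique best response, and the profile is an equilibrium.

It is the only one. Equilibria are interchangeable (see the appendix), so in any equilibrium the dove plays 640 and the hawk mixes the two actions above. Her first-order condition then determines the weights.

Note that the hawk earns $225-c(15)<225$. The dove therefore wins more often and also earns more. In the interior equilibrium with a common prize she always earns less, since $c(s^*)<s^*$.

## 6. Conclusion

An ethical contestant can be the favorite without any prospect of a later round. In a single Tullock contest with a common prize, this happens in every equilibrium just below the threshold for pure strategies, provided that the threshold is set by the saboteur's incentives rather than by her own.

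Propositions 2 and 3 determine the sign of her advantage and not its size, which may be small for power costs. I do not know the largest advantage over all cost functions, which is at least that of Example 3, or whether the results extend to the probit CSF.

## Appendix

**Preliminaries.** Let $R_D(y)$ be the dove's loss from choosing $y$ instead of $y^*$ against $(x^*,s^*)$. On $[s^*,\infty)$, it is strictly convex with minimum zero at $y^*$. On $[0,s^*]$,

$$R_D(y)=w(1-p^*)(v-v_D)+y. \tag{A.1}$$

Let $h(\beta)=\sup_{x>0}[p(x,\beta)-x]$. By homogeneity, $Ah(b/A)$ is the supremum of the hawk's payoff, before sabotage costs, against effective effort $b$. Since $p(x,\beta)=1-g(\beta/x)$, the function $h$ is convex, continuous and nonincreasing, with values in $[0,1]$.

Let $\beta^*=b^*/A$, which does not depend on $v$. At $\beta^*$ the maximizer is $x^*/A>0$, and $p_{xx}<0$ there. Hence $h$ is $C^2$ near $\beta^*$, with $h'(\beta^*)=-\rho$ and $h''(\beta^*)=p_{bb}-p_{xb}^2/p_{xx}>0$.

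Write $t=s-s^*$. Against $y^*$, the infimum over $x$ of the hawk's loss from choosing $(x,s)$ instead of $(x^*,s^*)$ is

$$R_H(s)=c(s)-c(s^*)-A\left[h\big((\beta^*-t/A)^+\big)-h(\beta^*)\right]. \tag{A.2}$$

It is increasing for $s\ge y^*$. Let $C(t)=c(s^*+t)-c(s^*)-\rho t$, and define $J$ by

$$h((\beta^*-u)^+)-h(\beta^*)-\rho u=u^2J(u).$$

Then $J$ extends to a bounded continuous function on $\mathbb R$, and

$$R_H(s)=t^2N(s),\qquad N(s)=\frac{C(t)}{t^2}-\frac{J(t/A)}{A}. \tag{A.3}$$

With $N(s^*)=\frac12[c''(s^*)-h''(\beta^*)/A]$, the function $N$ is jointly continuous in $(s,\rho,v)$.

The game has the same best responses as the zero-sum game in which the hawk maximizes, and the dove minimizes,

$$\Pi=p-\frac{x+c(s)}{A}+\frac yB.$$

Equilibria are therefore interchangeable. Moreover, in any equilibrium, $E\Pi(x^*,s^*;y)\le E\Pi(x,s;y)\le E\Pi(x,s;y^*)$. Subtracting $\Pi(x^*,s^*;y^*)$ from both ends gives

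$$\frac{E[R_D(y)]}{B}+\frac{E[R_H(s)]}{A}\le0. \tag{A.4}$$

I will use the following consequence.

(∗) If $v>v_D$ and $s=s^*$ almost surely, then the equilibrium is the interior profile.

Indeed, $R_D$ is then positive except at $y^*$, so (A.4) forces $y=y^*$. The best effort against $b^*$ is $x^*$.

**Proof of Lemma 1:** The claim about the dove follows from (A.1).

The pair $(x^*,s^*)$ is a best response if and only if $R_H\ge0$ for $t\in[-s^*,A\beta^*]$. This condition is monotone in $A$, for the following two reasons.

- For fixed $t<0$, the expression (A.2) is strictly increasing in $A$, because $h$ is convex and $h''(\beta^*)>0$.
- For $t=Au$ with fixed $u\in(0,\beta^*]$, the ratio $R_H/A$ is strictly increasing in $A$, because $c$ is strictly convex.

The condition is also closed in $A$. It fails for small $v$, since the left side of (4) then tends to $\rho<\theta^\circ$.

To see that it holds for large $v$, let $K>0$ be an upper bound on $J$. Since $c'$ is unbounded, there is a $T>0$ such that $C(t)\ge K\beta^*t$ for all $t\ge T$. For $T\le t\le A\beta^*$, this gives $R_H\ge C(t)-Kt^2/A\ge0$. On $[-s^*,T]$, the ratio $C(t)/t^2$ has a positive minimum, so $N\ge0$ there when $A$ is large.

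The condition therefore holds exactly on an interval $[v_H,\infty)$. By the strict monotonicity above, and that of $N(s^*)$,

$$N>0\ \text{ on }[0,\infty)\quad\text{whenever } v>v_H. \tag{A.5}$$

If $v>\max\{v_D,v_H\}$, then (A.4) and (A.5) force $s=s^*$, and (∗) gives uniqueness.

Finally, consider a pure equilibrium. It has $b>0$, since otherwise no $x$ is optimal. It has $x>0$, since otherwise the dove would lower $y$. The first-order conditions for $x$ and $y$ then give (2). The marginal benefit of sabotage is therefore $\rho$, which gives (3). QED

**Proof of Lemma 2:** For $\varepsilon>0$, let

$$\Delta=p(x,(y-s)^+)-p(x,(y+\varepsilon-s)^+)\ge0.$$

The dove does not gain by adding $\varepsilon$ to her effort, so $BE[\Delta]\le\varepsilon$. The hawk does not gain by subtracting $\varepsilon$ from his sabotage whenever $s\ge\varepsilon$. Hence

$$E\left[(c(s)-c(s-\varepsilon))\mathbf 1_{s\ge\varepsilon}\right]\le AE[\Delta]\le\rho\varepsilon.$$

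Divide by $\varepsilon$, let $\varepsilon\downarrow0$, and apply Fatou's lemma together with $c'(0)=0$. QED

**Proof of Lemma 3:** If $x=0$, then $F(s)=0$, since otherwise a small positive effort would be better. Thus $\pi=0$ and $u_H+c(s)=0$, and all the claims hold.

Let $x>0$, and take expectations over $y$. The derivative $p_x=rp(1-p)/x$ is locally bounded, uniformly in $b$, so the first-order condition is

$$x=rAE[p(1-p)]. \tag{A.6}$$

In particular, $\Pr(b>0)>0$ and $\pi<1$. Also $u_H+c(s)=AE[w(p)]$, so the convexity of $w$ gives the first inequality in (6).

Let $E'$ denote expectation conditional on $b>0$. Raising $s$ is unprofitable, so Fatou's lemma gives

$$\theta\ge rAE\left[\frac{p(1-p)}{b}\mathbf 1_{b>0}\right]=\frac{E'[p(1-p)\,x/b]}{E'[p(1-p)]},$$

where the equality uses (A.6). Now $(x/b)^r=p/(1-p)$. Applying Jensen's inequality to $z\mapsto z^r$, with weights $p(1-p)$, yields

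$$\theta^r\ge\frac{E'[p^2]}{E'[p(1-p)]},\qquad\text{that is,}\qquad E'[p^2]\le g(\theta)E'[p].$$

Since $(E'[p])^2\le E'[p^2]$, it follows that $E'[p]\le g(\theta)$ and $E'[p^2]\le g(\theta)^2$.

The event $b=0$ has probability $F(s)$, and $p=w(p)=1$ on it. This proves (5) and the second inequality in (6). Finally, (A.6) gives $x\le rAE'[p](1-E'[p])$, which proves (7). QED

**Proof of Proposition 2(i):** Let $\bar y$ be the value of $y^*$ at $v=v_H$. At that prize (4) fails, so strict convexity gives $c'(\bar y)>\theta^\circ$. Fix $s^+\in(s^\circ,\bar y)$, and note that $s^+>s^*$.

Since $v_H>v_D$, the function $R_D$ is positive on $[0,s^+]$ at $v=v_H$. By continuity, there is an $\eta>0$ such that, for all $v$ near $v_H$, $R_D\ge\eta$ on $[0,s^+]$ and $R_D\ge0$ everywhere. In any equilibrium, therefore,

$$F(s^+)\le\frac{E[R_D]}{\eta}. \tag{A.7}$$

Define

$$\Psi(s)=\begin{cases}L(c'(s))-g(c'(s)),& s\le s^+,\\ L(c'(s))-1,& s>s^+.\end{cases}$$

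Use (5) and (A.7) when $s\le s^+$, and $\pi\le1$ when $s>s^+$. Every best response then satisfies

$$\pi\le L(c'(s))-\Psi(s)+\frac{E[R_D]}{\eta}.$$

Taking expectations, and using Lemma 2 and (A.4),

$$P_D-(1-p^*)\ge E\left[\Psi(s)+\frac{R_H(s)}{\rho\eta}\right]. \tag{A.8}$$

Let $\omega(s)=\min\{(s-s^*)^2,1\}$. There is a $\kappa>0$, independent of $v$, such that $\Psi\ge\kappa\omega$. Near $s^*$, this follows from $g''(\rho)<0$ and $c''(s^*)>0$. Elsewhere on $[0,s^+]$, it follows from continuity and the strict concavity of $g$. For $s>s^+$, it follows from $\Psi(s)\ge L(c'(s^+))-1>0$.

As $v\uparrow v_H$, the function $N$ converges uniformly on $[0,\bar y]$ to a nonnegative limit. Hence $R_H\ge-\frac12\kappa\rho\eta\,\omega$ on $[0,\bar y]$ for $v$ close enough to $v_H$. The same bound holds for $s>\bar y$, where both $R_H$ and $\omega$ are nondecreasing. Substituting into (A.8) gives

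$$P_D-(1-p^*)\ge\tfrac12\kappa E[\omega(s)].$$

The right side is positive. Otherwise (∗) would make the interior profile an equilibrium at some $v<v_H$. QED

**Proof of Proposition 2(ii):** For $m\in(0,1]$, consider the auxiliary contest with valuations $(mA,B)$, and let $(x_m,s_m;y_m)$ be its interior profile. The dove's payoff at that profile is zero exactly when $v$ equals

$$V(m)=\frac{c'^{-1}(m\rho)}{w(1-g(m\rho))}.$$

The function $V$ is continuous and strictly increasing, with $V(1)=v_D$. Every $v$ slightly below $v_D$ is therefore $V(m)$ for some $m$ slightly below 1.

By (A.5), $N>0$ at the parameters $(\rho,v_D)$. By joint continuity, $N>0$ on $[0,y_m]$ at $(m\rho,V(m))$ for $m$ near 1. Hence $(x_m,s_m)$ is the unique best response to $y_m$ in the auxiliary contest.

In the original contest, let the dove play $y_m$ with probability $m$ and $0$ otherwise. The hawk's payoff is then $(1-m)A$ plus his auxiliary payoff when $x>0$, and less than that when $x=0$. His unique best response is thus $(x_m,s_m)$. Her best responses to it are exactly $0$ and $y_m$, so this is an equilibrium.

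By interchangeability, in every equilibrium he plays $(x_m,s_m)$ and she mixes $0$ and $y_m$. His first-order condition for $x$ determines her weights. Finally,

$$P_D=\frac{m}{1+(m\rho)^r}<\frac1{1+\rho^r}=1-p^*.$$

QED

**Proof of Proposition 3:** Let $v\ge v_0$. Divide all efforts, sabotage and payoffs by $3v/16$, which leaves marginal costs unchanged. It may then be assumed that

$$v=\tfrac{16}3,\qquad s^*\le1,\qquad c(s^\circ)-c(s^*)\le4.$$

Note that $g(\theta)=\theta/(1+\theta)$, $L(\theta)=(1+\theta)/4$ and $w(p)=p^2$.

*Step 1: bounds on the cost.* Let $S=c'^{-1}$ and $\Gamma(\theta)=c(S(\theta))$, so that $\Gamma'(\theta)=\theta S'(\theta)$. I claim that

$$\Gamma(\theta)-\Gamma(\theta_1)\le\theta-\theta_1\quad\text{for }0\le\theta_1\le\theta\le1, \tag{A.9}$$

$$\Gamma(\theta)-\Gamma(1)\le\tfrac12(\theta^2-1)\quad\text{for }1\le\theta\le3. \tag{A.10}$$

If $c'$ is convex, then $S$ is concave with $S(0)=0$ and $S(1)\le1$. Hence $\theta S'(\theta)\le S(\theta)\le\max\{1,\theta\}$, and both bounds follow.

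If $c'$ is concave, then $S'$ is nondecreasing, and $\int_1^3\theta S'(\theta)\,d\theta\le4=\int_1^3\theta\,d\theta$. Hence $S'(1)\le1$, which gives (A.9). The $\theta$-weighted average of $S'$ over any initial part of $[1,3]$ is also at most 1, which gives (A.10). The unweighted average over $[1,3]$ is no greater than the weighted one, so $S(3)\le3$. By convexity, $S(\theta)\le\theta$ on $[0,3]$ in this case.

*Step 2: the dove's payoff is positive.* Let $\tau=s/s^*$ if $c'$ is convex, and $\tau=c'(s)$ otherwise. Let $X(\tau)=v\tau/(1+\tau)^2$ for $\tau\le1$, and $X(\tau)=v/4$ for $\tau\ge1$. In both cases the following hold:

- $E[\tau]\le1$, by Lemma 2 and, in the convex case, Jensen's inequality.
- $s\le\tau$ whenever $\tau\le3$, by $s^*\le1$ or by Step 1.
- $x\le X(\tau)$ almost surely, by (7). In the convex case this uses $c'(s)\le\tau$ for $\tau\le1$.

The function $X$ is concave. Its tangent at $\tau=4/9$ has slope $2160/2197<1$ and intercept $1536/2197<0.7$. Hence $x\le\tau+0.7$.

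Suppose that the dove chooses $y=2.3$. When $\tau<2.3$, she wins with probability at least

$$\frac{2.3-\tau}{x+2.3-\tau}\ge\frac{2.3-\tau}{3}.$$

When $\tau\ge2.3$, the last expression is trivially a lower bound. Therefore

$$u_D\ge\tfrac{16}{3}\cdot\tfrac{1.3}{3}-2.3=\tfrac1{90}>0.$$

*Step 3: a bound on the hawk's payoff.* Let $s_1$ be the lowest point in the support of $s$, and let $\theta_1=c'(s_1)$. By Lemma 2, $\theta_1\le1$.

Suppose that $F(s_1)>0$. Then no action with $x=0$ and $s\ge s_1$ is a best response, so $x>0$ almost surely. Efforts $y\le s_1$ then never win, although the dove uses them with positive probability. This contradicts $u_D>0$, and so $F(s_1)=0$.

Apply (6) to a sequence of best responses whose sabotage tends to $s_1$ from the right (or equals $s_1$). Since $F$ is right-continuous,

$$u_H\le vg(\theta_1)^2-\Gamma(\theta_1).$$

By the first inequality in (6), every best response with $\theta=c'(s)\ge\theta_1$ therefore satisfies

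$$v\pi^2\le vg(\theta_1)^2+\Gamma(\theta)-\Gamma(\theta_1). \tag{A.11}$$

*Step 4: each such best response has $\pi\le L(\theta)$, strictly unless $\theta=1$.* Let $G(\theta)=vg(\theta)^2-\theta$. Then $G(0)=0$, $G(1)=1/3$, and

$$G'(\theta)=\frac{32\,\theta}{3(1+\theta)^3}-1.$$

This derivative is single-peaked, negative at 0 and positive at 1. Hence $G$ first falls and then rises on $[0,1]$. There are three cases.

If $\theta\le1$, then (A.9) and (A.11) give

$$v\pi^2\le G(\theta_1)+\theta\le\max\{0,G(\theta)\}+\theta=\max\{\theta,\ vg(\theta)^2\}.$$

Here $\theta<(1+\theta)^2/3=vL(\theta)^2$, and $g(\theta)\le L(\theta)$ with equality only at $\theta=1$.

If $1<\theta<3$, then (A.9)–(A.11) and $G(\theta_1)\le1/3$ give

$$v\pi^2\le\tfrac43+\tfrac12(\theta^2-1)=vL(\theta)^2-\tfrac16(\theta-1)(3-\theta)<vL(\theta)^2.$$

If $\theta\ge3$, then $\pi<1\le L(\theta)$.

*Step 5: conclusion.* By Step 4 and Lemma 2,

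$$1-P_D\le E[L(c'(s))]\le\tfrac12.$$

Equality requires $s=s^*$ almost surely. Since $v>4s^*=v_D$, (∗) rules this out when $v<v_H$.

Finally, return to the original units and let $c'$ be concave. Then $s^\circ\ge3s^*$ and $c(s^\circ)-c(s^*)\le3d$, so $v_0\le4d$. By concavity, the left side of (4) is at most $c'(s^*+v/8)$, which is less than 3 when $v<8d$. Hence $v_H\ge8d$. QED

**Proof of Proposition 4:** Restrict actions to $x\le2A$, $c(s)\le2A$ and $y\le2B$. On the closed set $\mathcal T=\{x=0,\ y\le s\}$, allow any winning probability in $[0,1]$. Off $\mathcal T$, the function $p$ is continuous. The theorem of Simon and Zame therefore gives a sharing rule and an equilibrium. Its payoffs are nonnegative, so $y\le B$ almost surely. Let $F$ be the distribution function of $y$.

Letting $x\downarrow0$ shows that

$$u_H\ge AF(s)-c(s)\quad\text{for every feasible } s. \tag{A.12}$$

Let $Z$ be the set of $s$ for which $(0,s)$ is a best response. For $s\in Z$, equality must hold in (A.12), and the hawk must win almost every tie at $(0,s)$. Comparing $(0,s)$ with $(x,s)$ gives $AE[p(x,y-s)\mathbf 1_{y>s}]\le x$. Since $\liminf_{x\downarrow0}p(x,b)/x\ge1/b$, Fatou's lemma yields

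$$E\left[\frac{\mathbf 1_{y>s}}{y-s}\right]<\infty\quad\text{for } s\in Z. \tag{A.13}$$

If $0<s<s'$ both belong to $Z$, then

$$E\left[\frac{\mathbf 1_{s<y\le s'}}{y-s}\right]\ge\frac{F(s')-F(s)}{s'-s}=\frac{c(s')-c(s)}{A(s'-s)}\ge\frac{c'(s)}{A}>0.$$

By (A.13), the left side tends to zero as $s'\downarrow s$. Every positive point of $Z$ is thus isolated from the right, and $Z$ is countable. Any probability that the hawk places on $x=0$ therefore consists of atoms.

Suppose that he places mass $a>0$ on $(0,s_0)$. Let $\Phi(y)=BE[(1-p)\mathbf 1_{s<y}]$, where the expectation is over his action. The function $\Phi$ is nondecreasing, and $\Phi(s_0+\varepsilon)\ge\Phi(s_0)+aB$ for every $\varepsilon>0$. Every $y$ gives the dove at least $\Phi(y)-y$. Almost every $y$ that she uses gives her exactly that, because she loses almost every tie.

For $0<\varepsilon<aB/2$, she therefore places no mass on $(s_0-\varepsilon,s_0]$, since $s_0+\varepsilon$ would be better. If $s_0>0$, take $\varepsilon<s_0$ as well. Then $F(s_0-\varepsilon)=F(s_0)$, and (A.12) at $s_0-\varepsilon$ contradicts $s_0\in Z$. Hence $s_0=0$, and she has no atom at zero.

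It follows that $\mathcal T$ has probability zero, both in equilibrium and after any deviation with positive effort ($x>0$ or $y>0$). None of these payoffs changes when the sharing rule is replaced by (1). Under (1), a deviation with zero effort does no better than the limit of deviations with small positive effort. Actions outside the restricted sets yield negative payoffs. The profile is therefore an equilibrium of the original game. QED

**Thresholds in Examples 1 and 2:** Here $s^*=1$, $b^*=v/4$, and $Ah(b/A)=(\sqrt v-\sqrt b)^2$ for $b\le v$. For $v\ge4$ and $t\in[-1,b^*]$, (A.3) becomes

$$N=Q_k(t)-\frac{2}{\left(\sqrt{b^*}+\sqrt{b^*-t}\right)^2},\qquad Q_k(t)=(k-1)\int_0^1(1-u)(1+ut)^{k-2}\,du.$$

For $k=2$, $Q_k=1/2$. Thus $N\ge0$ at $v=16$, while (4) holds for all $v<16$. Hence $v_H=16$.

Now let $v=v_D=4$, so that $b^*=1$. Condition (4) reads $(2^k-1)/k<3$, and therefore $v_H>v_D$ if $k<k_0$.

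Let $k>k_0$. For $t\le0$, $Q_k(t)\ge Q_k(-1)=(k-1)/k>1/2$, so $N>0$. For $t\in[0,1]$, use $1+ut\ge(1+u)(1+t)/2$, together with $2<k_0<4$ and $Q_{k_0}(1)=2$, to obtain

$$Q_k(t)>Q_{k_0}(t)\ge2\left(\frac{1+t}{2}\right)^2\ge\frac{2}{(1+\sqrt{1-t})^2}.$$

The last inequality is $(2-z^2)(1+z)\ge2$ for $z=\sqrt{1-t}\in[0,1]$. Thus $N>0$ on $[0,y^*]$. By continuity this remains true at slightly lower prizes, so $v_H<v_D$. QED
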